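# Unbiased Estimation by Random Truncation: A Proof via Orthogonal Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of biased approximations can often be turned into an unbiased estimator by truncating a telescoping sum at a random level. The main theorem of Rhee and Glynn (2015) gives a condition under which this estimator is unbiased and square integrable, and computes its second moment. We give a short proof of that theorem. One summation by parts writes the estimator as the target random variable plus a series of orthogonal mean-zero terms, and Pythagoras' theorem then gives the conclusions. The same expansion covers the independent-sum estimator and Kahalé's necessary and sufficient condition for finite variance of the coupled-sum estimator.

## 1 Introduction

Suppose that we want the mean of a random variable (rv) $Y$, but can simulate only approximations $Y_0,Y_1,\ldots$ to it. In the standard example, $Y$ is a functional of the solution to a stochastic differential equation (SDE), and $Y_n$ comes from a discretization with step $2^{-n}$. McLeish (2011) and, independently, Rhee and Glynn (2012) proposed to remove the bias by drawing an independent random level $N$ and returning

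$$\bar Z=\sum_{n=0}^{N}\frac{Y_n-Y_{n-1}}{\mathbf P(N\ge n)},\qquad Y_{-1}=0. \tag{1}$$

Theorem 1 of Rhee and Glynn (2015) justifies this *coupled-sum estimator* under a condition on the mean square errors of the $Y_n$'s. It is the basis of their square root convergence rate for SDEs.

We know of three proofs of the theorem, and they share one plan. Rhee and Glynn cut (1) off at a fixed level and expand the square of the difference between two such sums. The resulting terms depend on the cutoff. To control them, the cutoff is restricted to a subsequence along which the mean square error attains record minima. A Cauchy estimate then gives convergence along that subsequence, and dominated convergence identifies the second moment. Vihola (2018) derives the theorem from a result on a wider class of estimators, using a similar expansion and subsequence. Kahalé (2019) sums the expanded second moments by parts before passing to a subsequence, and obtains a condition that is necessary as well as sufficient.

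Here we sum the estimator itself by parts, before taking any expectation. Its terms become orthogonal, so there are no cross terms to control. The subsequence, the estimates along it, and the dominated convergence step all disappear. The only convergence result needed is that an orthogonal series with summable squared norms converges in $L^2$.

The orthogonality is classical: the weights $\mathbb I(N\ge n)/\mathbf P(N\ge n)$ form a martingale. In the theory of censored and missing data, inverse probability weighted estimators are routinely written as a full-data term plus a martingale term; see Robins and Rotnitzky (1992) and Tsiatis (2006). Our expansion (5) is an identity of that type. The three theorems below are also known. Our contribution is to prove them from this expansion, which to our knowledge has not been done before.

Section 2 proves the theorem of Rhee and Glynn and its independent-sum counterpart. Section 3 proves Kahalé's sharpening and explains the role of subsequences in the earlier arguments.

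## 2 An Orthogonal Expansion and Square Root Convergence

Write $\|W\|_2=(\mathbf EW^2)^{1/2}$. Throughout, $Y,Y_0,Y_1,\ldots$ belong to $L^2$, and $\|Y_n-Y\|_2\to0$. The rv $N$ takes values in $\{0,1,2,\ldots\}$, is independent of $(Y_n:n\ge0)$, and satisfies $q_n\triangleq\mathbf P(N\ge n)>0$ for every $n$. As an $L^2$ limit of the $Y_n$'s, $Y$ is a.s. equal to a measurable function of them. Hence $N$ is independent of $(Y,Y_0,Y_1,\ldots)$.

With $Y_{-1}=0$, put

$$\Delta_n=Y_n-Y_{n-1}\quad(n\ge0),\qquad R_n=Y-Y_n,\quad e_n=\|R_n\|_2^2\quad(n\ge-1).$$

**Theorem 1** (Rhee and Glynn 2015, Theorem 1)**.** *Suppose that*

$$\sum_{n=0}^\infty \frac{e_n}{q_{n+1}}<\infty. \tag{2}$$

*Then $\bar Z\in L^2$, $\mathbf E\bar Z=\mathbf EY$, and*

$$\mathbf E\bar Z^2=\sum_{n=0}^\infty\frac{e_{n-1}-e_n}{q_n}. \tag{3}$$

Before giving the proof, we recall how Rhee and Glynn apply the theorem to SDEs. Suppose that $\|Y_n-Y\|_2=O(2^{-np})$ with $p>1/2$, and that generating $Y_0,\ldots,Y_n$ takes expected time $O(2^n)$. Choose $q_n=2^{-rn}$ with $1<r<2p$. Then (2) holds because $r<2p$. The time $\bar\tau$ needed for one copy of $\bar Z$ has finite mean because $r>1$.

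Glynn and Whitt (1992) consider iid pairs of outputs and positive running times, where the outputs have mean $\alpha$ and variance $\sigma^2<\infty$, and the times have mean $t<\infty$. They show that the average $\bar\alpha(c)$ of the outputs completed by time $c$ satisfies

$$c^{1/2}(\bar\alpha(c)-\alpha)\Rightarrow(t\sigma^2)^{1/2}\,\mathcal N(0,1)\qquad\text{as }c\to\infty.$$

By Theorem 1, this applies to copies of $(\bar Z,\bar\tau)$ with $\alpha=\mathbf EY$, which gives the square root rate.

The differences can also be simulated separately. Let $N,\tilde\Delta_0,\tilde\Delta_1,\ldots$ be independent, with $\tilde\Delta_n$ distributed as $\Delta_n$. The *independent-sum estimator* is $\tilde Z=\sum_{n=0}^N\tilde\Delta_n/q_n$. Put $b_n=\mathbf EY-\mathbf EY_n$ for $n\ge-1$.

**Theorem 2** (Rhee and Glynn 2015, Theorem 2)**.** *Under (2), $\tilde Z\in L^2$, $\mathbf E\tilde Z=\mathbf EY$, and*

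$$\mathbf E\tilde Z^2=\sum_{n=0}^\infty\frac{\mathbf{var}\,\Delta_n+b_{n-1}^2-b_n^2}{q_n}. \tag{4}$$

**Proof of Theorem 1.** Let $M_n=\mathbb I(N\ge n)/q_n$ and $D_n=M_{n+1}-M_n$. Since $M_0=1$ and $R_{-1}=Y$, summation by parts gives

$$\bar Z=\sum_{n=0}^\infty(R_{n-1}-R_n)M_n=Y+\sum_{n=0}^\infty R_nD_n. \tag{5}$$

This holds at every sample point, because all terms with $n>N$ vanish.

For $j\le k$, we have $\mathbf EM_jM_k=q_k/(q_jq_k)=1/q_j$, which does not depend on $k$. Thus $D_n$ is orthogonal to $M_0,\ldots,M_n$, and hence to $1,D_0,\ldots,D_{n-1}$. It also follows that

$$w_n\triangleq\mathbf ED_n^2=\mathbf EM_{n+1}^2-\mathbf EM_n^2=\frac1{q_{n+1}}-\frac1{q_n}.$$

Each $D_n$ is a bounded function of $N$, and $N$ is independent of $(Y,R_0,R_1,\ldots)$. Expectations therefore factor, as in $\mathbf E[R_jD_jR_kD_k]=\mathbf E[R_jR_k]\,\mathbf E[D_jD_k]$. So $Y,R_0D_0,R_1D_1,\ldots$ are pairwise orthogonal, with $\mathbf ER_nD_n=0$ and $\|R_nD_n\|_2^2=w_ne_n$.

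Since $w_n\le1/q_{n+1}$, (2) gives $\sum_nw_ne_n<\infty$. The orthogonal series in (5) thus converges in $L^2$, necessarily to its pointwise sum. Consequently $\bar Z\in L^2$, $\mathbf E\bar Z=\mathbf EY$, and

$$\mathbf E\bar Z^2=\mathbf EY^2+\sum_{n=0}^\infty w_ne_n. \tag{6}$$

To put (6) in the form (3), let $m\to\infty$ in the identity

$$\sum_{n=0}^m\frac{e_{n-1}-e_n}{q_n}=e_{-1}+\sum_{n=0}^mw_ne_n-\frac{e_m}{q_{m+1}}, \tag{7}$$

where $e_{-1}=\mathbf EY^2$ and the last term tends to $0$ by (2). □

**Proof of Theorem 2.** Put $U_n=\tilde\Delta_n-\mathbf E\Delta_n$. Since $\mathbf E\Delta_n=b_{n-1}-b_n$, the summation by parts used in (5) gives

$$\tilde Z=\mathbf EY+\sum_{n=0}^\infty b_nD_n+\sum_{n=0}^\infty U_nM_n.$$

The $U_n$'s are centered, uncorrelated, and independent of $N$. Hence the $U_nM_n$'s are orthogonal to one another and to every bounded function of $N$. All terms on the right are therefore pairwise orthogonal, and all but the first have mean zero. Their squared norms are summable by (2), because

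$$\|b_nD_n\|_2^2=w_nb_n^2\le\frac{e_n}{q_{n+1}},\qquad \|U_nM_n\|_2^2=\frac{\mathbf{var}\,\Delta_n}{q_n}\le\frac{2e_{n-1}}{q_n}+\frac{2e_n}{q_{n+1}}.$$

So $\tilde Z\in L^2$, $\mathbf E\tilde Z=\mathbf EY$, and

$$\mathbf E\tilde Z^2=(\mathbf EY)^2+\sum_{n=0}^\infty w_nb_n^2+\sum_{n=0}^\infty\frac{\mathbf{var}\,\Delta_n}{q_n}.$$

Identity (7), with $b_n^2$ in place of $e_n$, turns this into (4), since $b_m^2/q_{m+1}\le e_m/q_{m+1}\to0$. □

## 3 The Exact Condition for Finite Variance

Up to and including (6), the proof of Theorem 1 used (2) only to obtain

$$\sum_{n=0}^\infty w_ne_n=\sum_{n=0}^\infty\Big(\frac1{q_{n+1}}-\frac1{q_n}\Big)\|Y-Y_n\|_2^2<\infty. \tag{8}$$

Condition (8) and formula (6) are due to Kahalé (2019), who also proved that (8) is necessary. In the present approach, necessity comes from Bessel's inequality.

**Theorem 3** (Kahalé 2019, Theorem 2.1)**.** *The estimator $\bar Z$ is in $L^2$ if and only if (8) holds. In that case, $\mathbf E\bar Z=\mathbf EY$ and (6) is valid.*

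**Proof.** Only necessity remains to be shown. Suppose that $\bar Z\in L^2$, and put

$$\mathcal G=\sigma(Y_0,Y_1,\ldots),\qquad Y'=\mathbf E[\bar Z\mid\mathcal G],\qquad \bar Z_n=\sum_{k=0}^n\Delta_kM_k.$$

We have $\bar Z=\bar Z_n$ on $\{N\le n\}$ and $D_n=w_n$ on $\{N>n\}$, so

$$(\bar Z-\bar Z_n)D_n=w_n(\bar Z-\bar Z_n).$$

For $k\le n$, $\mathbf EM_kD_n=0$ and $\mathbf EM_k=1$. By independence, $\mathbf E[\bar Z_nD_n\mid\mathcal G]=0$ and $\mathbf E[\bar Z_n\mid\mathcal G]=Y_n$. Conditioning the last display on $\mathcal G$ therefore gives

$$\mathbf E[\bar ZD_n\mid\mathcal G]=w_n(Y'-Y_n).$$

It follows that the pairwise orthogonal rv's $T_n=(Y'-Y_n)D_n$ satisfy $\mathbf E\bar ZT_n=w_n\|Y'-Y_n\|_2^2=\|T_n\|_2^2$. Thus, for every $m$,

$$0\le\Big\|\bar Z-\sum_{n=0}^mT_n\Big\|_2^2=\|\bar Z\|_2^2-\sum_{n=0}^mw_n\|Y'-Y_n\|_2^2. \tag{9}$$

Because $N$ is finite, $\sum_{n=0}^mw_n=1/q_{m+1}-1\to\infty$. Since $\|Y'-Y_n\|_2\to\|Y'-Y\|_2$, (9) forces $Y'=Y$ a.s. Substituting this in (9) yields (8). □

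The expansion also shows what is lost by working with the truncated sums $\bar Z_m$, as the earlier proofs do. Summing the tail by parts gives

$$\bar Z-\bar Z_m=R_mM_{m+1}+\sum_{n>m}R_nD_n.$$

These terms are again orthogonal, so under (8),

$$\|\bar Z-\bar Z_m\|_2^2=\frac{e_m}{q_{m+1}}+\sum_{n>m}w_ne_n.$$

Under (2), then, the whole sequence $(\bar Z_m:m\ge0)$ converges to $\bar Z$ in $L^2$. Under (8) alone, it need not. For example, take $q_n=1/(n+1)$ and $Y=0$, and let $Y_n=n^{-1/2}$ when $n$ is a power of $2$ and $Y_n=0$ otherwise. Then $w_n=1$ and (8) holds, but $e_m/q_{m+1}>1$ whenever $m$ is a power of $2$.

In this generality, one must pass to a subsequence to make the truncated sums converge in $L^2$. The partial sums of the orthogonal series in (5) are instead $\bar Z_m+R_mM_{m+1}$. They include the boundary term, and they converge in $L^2$ whenever $\bar Z$ is square integrable.
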